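# A Short Proof of Asymptotic Normality for a Semiparametric Conditional Variance Estimator under Local Regularity Conditions

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the main theorem of Mishra, Su and Ullah, which provides the asymptotic bias, variance and normality of their multiplicative estimator of conditional variance. One martingale inequality removes all estimated quantities from the kernel weights, and the limit is then read off the first order condition. The estimator, the class of links, the dimension and the conclusion are those of the original theorem. We make explicit the local moment and dependence conditions on which the original proof relies, and we repair the bandwidth condition. Two examples show that the printed statement needs amendments of both kinds.

**Key Words:** Conditional Variance, Generated Covariates, Local Exponential Estimator, Martingale Inequality

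**JEL Classifications:** C14, C22.

## 1 Introduction

A conditional variance can be estimated through a parametric model, which may be wrong, or by smoothing squared residuals, as in Fan and Yao (1998) and Ziegelmann (2002). Mishra, Su and Ullah (2010), henceforth MSU, combine the two methods. Following Hjort and Glad (1995) and Glad (1998), they correct a parametric fit by a nonparametric factor, using local least squares with a monotone link. Their main result, Theorem 2.2, gives the limit distribution of this estimator whether or not the parametric model is correct. All our references to MSU are to the July 2008 manuscript.

The difficulty is that the responses and the covariates are both estimated, and the local fit is nonlinear. The only proof we know is the original one. It first proves consistency of the local intercept and slope by a uniform law of large numbers. It then passes to an auxiliary estimator, writes that estimator with an equivalent kernel, and splits its error into sixteen terms. The limit theorem comes from Masry (1996), and the return to the actual estimator from Hall et al. (1999).

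Our proof is simpler in three respects. First, we work with the first order condition of the estimator itself, so we need no auxiliary estimator, equivalent kernel or consistency of the slope. Second, we never expand the kernel. The first stage and the link together form one small finite dimensional perturbation of the weights, and one inequality disposes of it. The estimated responses cost one use of the Cauchy–Schwarz inequality. Third, the leading term is a martingale, so no blocking is needed. We import only the martingale central limit theorem and the covariance inequality for bounded mixing variables.

MSU's statement is false if its assumptions are read literally. We prove its full conclusion after repairing the bandwidth condition and writing out, as Assumption A7, the local conditions that the original proof takes for granted.

The tools have precedents. Rescaled local coefficients are standard; see Fan et al. (1995). Removing an estimated parameter by a maximal inequality is the theme of van der Vaart and Wellner (2007). Andrews (1995) and Mammen et al. (2012) study kernel regression on generated covariates, the latter by empirical process methods for independent data. Our Lemma B.1 is an inequality of the type of Jain and Marcus (1975); see Nishiyama (2017) for related martingale results. Its proof uses Nemirovski's inequality (Dümbgen et al., 2010) in martingale form (Pinelis, 1994). We also use the uniformity over half-spaces found in Ranga Rao (1962) and an inequality of Glaeser (1963). We reprove what we need from these sources.

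Section 2 states the theorem. Section 3 gives the two counterexamples, and Section 4 concludes. The proof is in the Appendix.

## 2 The Semiparametric Estimation

### 2.1 The Model and the Estimator

Let
$$y_t=g(U_t,\alpha^0)+\varepsilon_t,\qquad \varepsilon_t=\sigma_tv_t,\qquad E(v_t|\mathcal F_{t-1})=0,\qquad E(v_t^2|\mathcal F_{t-1})=1,$$
where $v_t$ is $\mathcal F_t$-measurable. As in MSU's Assumption A0,
$$\sigma_t^2=\sigma_{p,t}^2\,\sigma_{np}^2(Z_t),\qquad \sigma_{p,t}^2=\sigma_p^2(X_{1,t},\gamma^0).$$
The $\mathcal F_{t-1}$-measurable covariates $X_{1,t}(\theta)\in\mathbb R^{d_1}$ and $Z_t(\theta)\in\mathbb R^d$ may depend on $\theta=(\alpha^T,\gamma^T)^T$. (MSU write $X_{2,t}$ and $d_2$ for $Z_t$ and $d$.) We omit the argument at $\theta^0$, and a hat denotes evaluation at a first stage estimator $\hat\theta$. All processes are jointly strictly stationary.

Fix a point $x$ with components $x_1$ and $x_2$, and put $m(z)=\sigma_p^2(x_1,\gamma^0)\sigma_{np}^2(z)$. The target is $\sigma^2(x)=m(x_2)$. Let $\Psi$ be monotone and twice continuously differentiable, and define
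$$L(z,\beta)=\Psi\Big(\beta_0+\sum_{j=1}^d\beta_jz_j\Big),\qquad \hat\varepsilon_t=y_t-g(U_t,\hat\alpha),\qquad \hat r_t=\hat\varepsilon_t\,\frac{\sigma_p(x_1,\hat\gamma)}{\sigma_p(\hat X_{1,t},\hat\gamma)}.$$
For bandwidths $h=(h_1,\dots,h_d)$, write
$$\mathbf h=\operatorname{diag}(h),\qquad H=\prod_jh_j,\qquad N=nH,\qquad u_t(\theta)=\mathbf h^{-1}\{Z_t(\theta)-x_2\}.$$
The estimator is $\hat\sigma^2(x)=\Psi(\hat\beta_0)$, where
$$\hat\beta\in\arg\min_{\beta\in\mathbb R^{d+1}}\ \sum_{t=1}^n\{\hat r_t^2-L(\hat Z_t-x_2,\beta)\}^2K(\hat u_t).\tag{2.1}$$
Dots denote derivatives, taken in $z$ for $L$. Define $\beta^0$ by $L(0,\beta^0)=m(x_2)$ and $\dot L(0,\beta^0)=\dot m(x_2)$. As in MSU, this definition presupposes $\dot\Psi(\beta_0^0)\ne0$.

### 2.2 Asymptotic Theory under General Conditions

Let $D_t=1+\|D_\theta Z_t(\theta^0)\|$. Lipschitz constants in the assumptions are nonrandom, as they are in MSU's appendix.

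**Assumptions**

**A1.** $D_\alpha g(U_t,\alpha)$ is Lipschitz near $\alpha^0$, and $\sigma_{p,t}^2$ is bounded away from zero. $Z_t$ has a continuous density $f$ with $f(x_2)>0$.

**A2.** $\{Z_t\}$ is strongly mixing with coefficients $O(j^{-\lambda})$, $\lambda>2$. The derivatives $D_\theta X_{1,t}(\theta)$ and $D_\theta Z_t(\theta)$ are Lipschitz near $\theta^0$, and at $\theta^0$ they have finite moments of some order $\nu>2$. Also $E\|X_{1,t}\|^2<\infty$.

**A3.** $\sigma_{np}^2$ is twice continuously differentiable near $x_2$. For $\gamma$ near $\gamma^0$, $\sigma_p^2(\cdot,\gamma)$ is positive on $\mathbb R^{d_1}$, and $\partial\sigma_p^2/\partial x_1$ and $\partial\log\sigma_p^2/\partial\gamma$ are Lipschitz in $x_1$, the latter uniformly in $\gamma$.

**A4.** $\hat\theta-\theta^0=O_p(n^{-1/2})$.

**A5.** $K(u)=\prod_jk(u_j)$, where $k$ is a symmetric Lipschitz density on $\mathbb R$ that vanishes outside $[-c_0,c_0]$. Put $W=[-c_0,c_0]^d$ and $\kappa_{ij}=\int s^ik(s)^jds$.

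**A6.** $h\to0$, $N\to\infty$, $n\min_jh_j^2\to\infty$ and $N\|h\|^4=O(1)$.

**A7.** For some neighborhood $\mathcal O$ of $x_2$:

(i) $\mu_4(z)=E(v_t^4|Z_t=z)$ is continuous at $x_2$, and $E\{|v_t|^{2\nu}+(1+v_t^4)D_t^2\,|\,Z_t=z\}$ is bounded on $\mathcal O$.

(ii) $1\{Z_t\in\mathcal O\}\|D_\alpha g(U_t,\alpha^0)\|/\sigma_{p,t}$ is square integrable.

(iii) The mixing rate in A2 holds for $\{(Z_t,v_t)\}$, and $\pi_n=\sup_{j\ge1}P(u_t\in W,\,u_{t+j}\in W)$ satisfies $\pi_n^{1-1/\lambda}=o(nH^2)$.

(iv) Either $N\ge n^c$ eventually for some $c>0$, or $E(D_t^\nu|Z_t=z)$ is bounded on $\mathcal O$.

A1–A5 are weakened forms of MSU's assumptions with the same labels. MSU carry out their proof for equal bandwidths and use $nh^{d+1}\to\infty$. That condition implies both lower bounds in A6, and it makes A7(iv) automatic.

The rest of A7 supplies conditions for steps that MSU take without listing a hypothesis. Continuity of $\mu_4$ underlies the variance limit in their Lemma B.1, and A7(ii) underlies their bound on $T_{n15}$. The moment of $(1+v_t^4)D_t^2$ underlies their bounds on $\hat G_{n2}$ and $\operatorname{Var}(\tilde T_{n31})$. Joint mixing, a bounded conditional moment and bounded joint densities are hypotheses of the results of Masry (1996) that they invoke.

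The condition on $\pi_n$ is weaker than boundedness of the joint densities, which gives $\pi_n=O(H^2)$. Since always $\pi_n=O(H)$, it is automatic when $nH^{1+1/\lambda}\to\infty$. This covers $d\le2$ with equal bandwidths and $nh^{d+1}\to\infty$.

**Theorem 2.1** *In the model of Section 2.1, under A1–A7, a minimizer in (2.1) exists with probability approaching one. For any measurable choice of it,*
$$\sqrt N\,\{\hat\sigma^2(x)-\sigma^2(x)-B_n\}\xrightarrow{d}\mathcal N\Big(0,\ \kappa_{02}^d\,\{\mu_4(x_2)-1\}\,\frac{\sigma^4(x)}{f(x_2)}\Big),$$
*where $B_n=\frac{\kappa_{21}}2\operatorname{tr}(\mathbf h^2\Gamma)$ and $\Gamma=\sigma_p^2(x_1,\gamma^0)\ddot\sigma_{np}^2(x_2)-\ddot L(0,\beta^0)$.*

**Remark 1.** This is MSU's conclusion (2.9). Their appendix restricts $\beta$ to a compact set and takes the bandwidths equal. We treat the global minimizer and unequal bandwidths, as their statement requires.

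**Remark 2.** The slope rows of (A.5) below show that $\sqrt N h_j(\hat\beta_j-\beta_j^0)$ has a nondegenerate normal limit whenever the variance in Theorem 2.1 is positive. The slope is then consistent only if $Nh_j^2\to\infty$, which MSU do not assume. A proof for the whole bandwidth range must therefore avoid consistency of the slope.

## 3 Two Counterexamples to the Printed Statement

MSU print the lower bound on the bandwidths as $n\|h\|\max(H,\|h\|)\to\infty$, although their discussion and proof call for a minimum. The examples below satisfy their A0–A6 under either reading.

In both examples, $(Z_t,v_t)$ is i.i.d., $Z_t$ is uniform on $[-1,1]^d$, and $x_2=0$. We take $g=\alpha$, $\sigma_p^2=\gamma$, $\sigma_{np}^2=1$, $\theta^0=(0,1)^T$ and $\Psi(s)=s$. The first stage consists of the sample mean and variance. Then $\sigma^2(x)=1$ and $B_n=0$.

**Example 1 (local moments).** Let $d=1$, $Z_t(\theta)=Z_t$ and $h=n^{-2/5}$. Given $Z_t=z$, let $v_t$ be symmetric, with $v_t^2=1+1/|z|$ with probability $z^2/(1+z^2)$ and $v_t^2=1-|z|$ otherwise. Then $E(v_t^2|Z_t)=1$, $\mu_4\equiv2$ and $E|v_t|^5<\infty$.

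The probability that the larger value occurs at some $t\le n$ with $u_t\in W$ is $O(nh^3)\to0$. Hence $\hat r_t^2=1+O_p(h)$ uniformly over the window. The local linear weights sum to one and have absolute sum $O_p(1)$, so
$$\sqrt{nh}\,\{\hat\sigma^2(x)-1\}=O_p(n^{-1/10}).$$
The printed theorem asserts a normal limit with variance $2\kappa_{02}>0$.

**Example 2 (bandwidths).** Let $d=2$ and $h=(n^{-1/10},n^{-3/5})$. Let $v_t$ be standard normal and independent of $Z_t$, and set $Z_t(\theta)=Z_t+\alpha\,(0,\operatorname{sign}Z_{t,2})^T$.

If $\hat\alpha>c_0h_2$, the window is empty and every $\beta$ minimizes (2.1). The probability of this event tends to $1/2$. More generally, it fails to tend to zero unless $nh_2^2\to\infty$. The condition $N\to\infty$ is needed for the same reason, even with observed covariates.

## 4 Conclusion

Under the local conditions A7 and the bandwidth condition A6, MSU's limit theorem follows from the first order condition of their estimator and one maximal inequality. Neither lower bound in A6 can be dropped, and some local moment condition is indispensable. We do not claim that every clause of A7 is necessary. MSU's separate results for fixed bandwidths are not treated here.

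# Appendix

We use the maximum norm $\|\cdot\|$ and its induced matrix norm. Sums over $t$ run from $1$ to $n$, and $n$ is large. $C$ is a generic constant, and "w.p.a.1" means with probability approaching one.

We may assume $\|\hat\theta-\theta^0\|\le\delta\equiv M/\sqrt n$ for a fixed $M$. Indeed, by A4, resetting $\hat\theta$ to $\theta^0$ when this bound fails alters the estimator with arbitrarily small probability if $M$ is large.

Put
$$m_0=\sigma^2(x),\quad f_0=f(x_2),\quad V=f_0m_0^2\{\mu_4(x_2)-1\},\quad e_t=\hat r_t^2-m_0,\quad p(u)=(1,u^T)^T.$$
Rescale $\beta$ to $b=(\beta_0,h_1\beta_1,\dots,h_d\beta_d)^T$, so that $L(\mathbf hu,\beta)=\Psi(b^Tp(u))$. Let $\hat b$ and $b_n$ correspond to $\hat\beta$ and $\beta^0$. Then $b_n\to b_*\equiv(\beta_0^0,0,\dots,0)^T$.

Call $\varphi(u,b)$ a *weight* if it vanishes for $u\notin W$ and is bounded and Lipschitz for $u\in\mathbb R^d$ and $b$ near $b_*$. Write $\varphi_*=\varphi(\cdot,b_*)$.

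## A Proof of Theorem 2.1

We use three facts, which follow at once from Lemmas B.3 and B.4 below. For every weight $\varphi$ and every random $\tilde b\xrightarrow{p}b_*$,
$$N^{-1}\sum_t\varphi(\hat u_t,\tilde b)\xrightarrow{p}f_0\int\varphi_*,\tag{A.1}$$
$$N^{-1/2}\sum_t\varphi(\hat u_t,\tilde b)\{\hat r_t^2-m(\hat Z_t)\}\xrightarrow{d}\mathcal N\Big(0,V\int\varphi_*^2\Big).\tag{A.2}$$
Write $\mathbb P_nY=N^{-1}\sum_tK(\hat u_t)Y_t$, with functions of $u$ evaluated at $\hat u_t$. The third fact is that $T_n(R)=\mathbb P_n(e^21\{|e|>R\})$ satisfies
$$\lim_{R\to\infty}\limsup_nP\{T_n(R)>\epsilon\}=0\quad\text{for every }\epsilon>0.\tag{A.3}$$

**Step 1: $\hat b$ exists w.p.a.1, and $\hat b\xrightarrow{p}b_*$.** Let $\mu(du)=f_0K(u)du$. For bounded Lipschitz $\psi$, (A.1), (A.2) and the continuity of $m$ give
$$\mathbb P_n\psi\xrightarrow{p}\int\psi\,d\mu,\qquad \mathbb P_n(\hat r^2\psi)\xrightarrow{p}m_0\int\psi\,d\mu.$$
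Both left sides are increasing in $\psi$. On $W$, the indicators of half-spaces can be bracketed by finitely many pairs of Lipschitz ramp functions whose $\mu$-integrals are arbitrarily close. To see this, take a finite net of normal vectors and offsets, and note that thin slabs have small $\mu$-measure. Hence
$$\Delta_n\equiv\sup_A\big\{|\mathbb P_n1_A-\mu(A)|+|\mathbb P_n(e1_A)|\big\}\xrightarrow{p}0,$$
where $A$ ranges over open and closed half-spaces, $\emptyset$ and $\mathbb R^d$.

Suppose $b$ fits at least as well as $b_*$. With $G(u)=\Psi(b^Tp(u))-m_0$, this means $\mathbb P_n(e-G)^2\le\mathbb P_ne^2$. Let $\bar G$ be $G$ clipped to $[-R,R]$. Then
$$(e-\bar G)^2\le(e-G)^2+e^21\{|e|>R\},\qquad \bar G=\int_0^R\big(1\{G>s\}-1\{G<-s\}\big)\,ds.$$
The inequality holds because clipping can move $G$ away from $e$ only if both lie beyond the same endpoint, and then $|e-\bar G|\le|e|$. The sets in the integral are among the sets $A$, since $\Psi$ is monotone. Therefore
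$$\mathbb P_n\bar G^2\le2\mathbb P_n(e\bar G)+T_n(R)\le4R\Delta_n+T_n(R).\tag{A.4}$$

Suppose also that $\|b-b_*\|\ge\epsilon$, and write $b-b_*=(s_0,s_1^T)^T$. Let $c_1=\min\{1,1/(4\sup k)\}$ and $A=\{u:\pm s_1^Tu\ge c_1\|s_1\|\}$, with the sign of $s_0$ (either sign if $s_0=0$). The slab $\{|s_1^Tu|<c_1\|s_1\|\}$ has $\mu$-measure at most $f_0/2$, so $\mu(A)\ge f_0/4$ by symmetry. On $A$ we have $|s_0+s_1^Tu|\ge c_1\epsilon$, and thus
$$|G|\ge\zeta\equiv\min_\pm|\Psi(\beta_0^0\pm c_1\epsilon)-m_0|>0.$$
For $R\ge\zeta$, (A.4) now gives
$$\zeta^2f_0/4\le(4R+\zeta^2)\Delta_n+T_n(R).$$
This event does not involve $b$. By (A.3), its probability vanishes as $n\to\infty$ and then $R\to\infty$. So w.p.a.1 every $b$ that fits at least as well as $b_*$ lies within $\epsilon$ of $b_*$. Since the criterion is continuous, both claims follow.

**Step 2: the first order condition.** Let $\psi_0=\dot\Psi(\beta_0^0)$. The components of
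$$\varphi(u,b)=K(u)\,p(u)\,\dot\Psi(b^Tp(u))/\psi_0$$
are weights, and $\varphi_*=Kp$. The minimizer satisfies
$$\sum_t\varphi(\hat u_t,\hat b)\{\hat r_t^2-\Psi(\hat b^Tp(\hat u_t))\}=0.$$
By the definition of $\beta^0$ and Step 1, uniformly in $u\in W$,
$$m(x_2+\mathbf hu)-\Psi(b_n^Tp(u))=\tfrac12u^T\mathbf h\Gamma\mathbf hu+o(\|h\|^2),$$
$$\Psi(\hat b^Tp(u))-\Psi(b_n^Tp(u))=\{\psi_0+o_p(1)\}\,p(u)^T(\hat b-b_n).$$
Insert both expansions into the first order condition. Apply (A.1) to $\varphi$ times monomials in $u$, and to $\|\varphi\|$ for the remainders. By the symmetry of $k$,
$$\{f_0\psi_0S+o_p(1)\}(\hat b-b_n)=\frac1N\sum_t\varphi(\hat u_t,\hat b)\{\hat r_t^2-m(\hat Z_t)\}+f_0\begin{pmatrix}B_n\\0\end{pmatrix}+o_p(\|h\|^2),\tag{A.5}$$
where $S=\int Kpp^T=\operatorname{diag}(1,\kappa_{21},\dots,\kappa_{21})$.

The right side is $O_p(N^{-1/2})$ by (A.2) and A6, and hence so is $\hat b-b_n$. The first entry of the left side is therefore $f_0\{\hat\sigma^2(x)-\sigma^2(x)\}+o_p(N^{-1/2})$. By (A.2), the first row of (A.5) yields
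$$\sqrt N\{\hat\sigma^2(x)-\sigma^2(x)-B_n\}\xrightarrow{d}\mathcal N(0,\ V\kappa_{02}^d/f_0^2),$$
which is the assertion. ■

## B Proof of (A.1)–(A.3)

**Lemma B.1** *Let $T=[-1,1]^q$ and $0<a\le1$. For each $\tau\in T$ let $\{Y_t(\tau),\mathcal F_t\}$ be martingale differences. Suppose $Y_t(0)=0$ and $|Y_t(\tau)-Y_t(\tau')|\le\Lambda_t\|\tau-\tau'\|^a$. Then*
$$E\sup_{\tau\in T}\Big|\sum_tY_t(\tau)\Big|^2\le C(q,a)\sum_tE\Lambda_t^2.$$

**Proof.** Put $\ell=2q/a\ge2$ and $F(y)=|y|_\ell^2=(\sum_i|y_i|^\ell)^{2/\ell}$. For $y\neq0$, differentiation and Hölder's inequality give
$$w^T\ddot F(y)w\le2(\ell-1)|y|_\ell^{2-\ell}\sum_i|y_i|^{\ell-2}w_i^2\le2(\ell-1)F(w).$$
Thus $F(y+w)\le F(y)+\dot F(y)^Tw+(\ell-1)F(w)$. By induction, square integrable martingale differences $w_t$ of any finite dimension satisfy
$$E\Big|\sum_tw_t\Big|_\ell^2\le(\ell-1)\sum_tE|w_t|_\ell^2.$$

Let $T_{-1}=\{0\}$ and $T_j=T\cap2^{-j}\mathbb Z^q$ for $j\ge0$. Link each of the at most $(3\cdot2^j)^q$ points of $T_j$ to a point of $T_{j-1}$ within distance $2^{-j}$. Take $w_t$ to be the vector of increments of $Y_t$ along these links. The largest increment of $\sum_tY_t$ at level $j$ then has $L^2$ norm at most
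$$\sqrt{\ell-1}\,(3\cdot2^j)^{a/2}\,2^{-ja}\Big(\sum_tE\Lambda_t^2\Big)^{1/2}.$$
Sum over $j$ and use continuity in $\tau$. ■

The next lemma controls the observations that the first stage could move into the window.

**Lemma B.2** *There are $a\in(0,1/4]$ and indicators $I_t=I_n(Z_t,D_t)$ such that:*

*(i) w.p.a.1, $I_t=1$ for every $t\le n$ such that $u_t(\theta)\in W$ for some $\|\theta-\theta^0\|\le\delta$;*

*(ii) $E\{(1+v_t^4)D_t^{2a}I_t\}\le CH$;*

*(iii) $\lim_{R\to\infty}\limsup_nH^{-1}E\{(1+v_t^4)1\{|v_t|>R\}I_t\}=0$.*

*Moreover, $\|Z_t-x_2\|+\delta D_t\to0$ uniformly on $\{I_t=1\}$.*

**Proof.** Take $a=\min(c,1/4)$ in the first case of A7(iv), and $a=1/4$ in the second. Define
$$Q(s)=\{z:|z_j-x_{2,j}|\le c_0h_j+\delta s\text{ for all }j\},\qquad s_n=\min(n^{1/\nu},N^{1/(2a)}),$$
and $I_t=1\{Z_t\in Q(D_t),\,D_t\le s_n\}$. The last assertion holds because $\delta n^{1/\nu}\to0$.

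For $1\le s\le2n^{1/\nu}$ we have $Q(s)\subset\mathcal O$. Expanding the product below and using $\delta\le\min_jh_j$ gives
$$P\{Z_t\in Q(s)\}\le C\prod_j(h_j+\delta s)\le C(Hs+s^2/n).\tag{B.1}$$
For (i) and (ii), we split according to $s/2\le D_t<s$, $s=2,4,8,\dots$, condition on $Z_t$, and use Markov's inequality with (B.1).

(i) By A2, $D_t$ is a Lipschitz constant of $Z_t(\cdot)$ on $\|\theta-\theta^0\|\le\delta$. So $u_t(\theta)\in W$ implies $Z_t\in Q(D_t)$. Also $nP(D_t>n^{1/\nu})\to0$. This settles the first case, where $s_n=n^{1/\nu}$. In the second case we add that
$$nP\{Z_t\in Q(D_t),\ N^2<D_t\le n^{1/\nu}\}\le C\sum_{s>N^2}s^{-\nu}(Ns+s^2)\to0.$$

(ii) By A7(i), the expectation is at most
$$C\sum_{s\le2s_n}s^{2a-2}(Hs+s^2/n)\le C(H+s_n^{2a}/n)\le CH.$$

(iii) Fix $s,R\ge1$. Use (B.1) and A7(i) on $\{D_t\le s\}$, and (ii) on $\{D_t>s\}$. The limit superior is at most $C(s^2R^{4-2\nu}+s^{-2a})$. Let $R\to\infty$ and then $s\to\infty$. ■

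Let $\xi_t=m(Z_t)(v_t^2-1)$, so that $E(\xi_t|\mathcal F_{t-1})=0$. We can now remove every estimated quantity.

**Lemma B.3** *Relation (A.3) holds. For every weight $\varphi$ and every $\tilde b\xrightarrow{p}b_*$,*
$$\sum_t\{\varphi(\hat u_t,\tilde b)-\varphi_*(u_t)\}=o_p(N),\qquad \sum_t\{\varphi(\hat u_t,\tilde b)-\varphi_*(u_t)\}\xi_t=o_p(\sqrt N),\tag{B.2}$$
$$\sum_t1\{\hat u_t\in W\}\,|\hat r_t^2-m(\hat Z_t)-\xi_t|=o_p(\sqrt N).\tag{B.3}$$

**Proof.** By Lemma B.2(i), we may insert $I_t$ into every sum.

*The weights.* Choose constants $\eta_n\to0$ such that $\eta_n\ge\delta/\min_jh_j$ and $\|\tilde b-b_*\|\le\eta_n$ w.p.a.1. For $\tau=(\tau_1,\tau_2)$ with $\|\tau\|\le1$, put
$$w_t(\tau)=I_t\big\{\varphi\big(u_t(\theta^0+\delta\tau_1),\,b_*+\eta_n\tau_2\big)-\varphi_*(u_t)\big\}.$$
This is $\mathcal F_{t-1}$-measurable and vanishes at $\tau=0$. Since $\varphi$ is bounded and Lipschitz,
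$$|w_t(\tau)-w_t(\tau')|\le CI_t\min(1,\eta_nD_t\|\tau-\tau'\|)\le CI_t(\eta_nD_t)^a\|\tau-\tau'\|^a.$$
Lemmas B.2(ii) and B.1 give
$$E\sup_\tau\Big|\sum_tw_t(\tau)\Big|\le CN\eta_n^a,\qquad E\sup_\tau\Big|\sum_tw_t(\tau)\xi_t\Big|^2\le CN\eta_n^{2a}.$$
This proves (B.2).

*The responses.* Let
$$A_t=D_t+\|X_{1,t}\|+\|D_\theta X_{1,t}(\theta^0)\|+1\{Z_t\in\mathcal O\}\|D_\alpha g(U_t,\alpha^0)\|/\sigma_{p,t}.$$
Then $EA_t^2<\infty$, so $\delta\max_{t\le n}A_t\xrightarrow{p}0$. For $I_t=1$, write
$$\hat r_t=\Big\{\sqrt{m(Z_t)}\,v_t+\sigma_p(x_1,\gamma^0)\frac{\hat\varepsilon_t-\varepsilon_t}{\sigma_{p,t}}\Big\}\cdot\frac{\sigma_{p,t}}{\sigma_p(\hat X_{1,t},\gamma^0)}\cdot\frac{\sigma_p(x_1,\hat\gamma)/\sigma_p(\hat X_{1,t},\hat\gamma)}{\sigma_p(x_1,\gamma^0)/\sigma_p(\hat X_{1,t},\gamma^0)}.$$
The second term in braces is $O(\delta A_t)$ by A1. The logarithm of the last factor is $O(\delta\|\hat X_{1,t}-x_1\|)=O(\delta A_t)$ by A3.

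The middle factor is $1+O(\delta A_t)$, because $\sigma_{p,t}$ is bounded below and $\sigma_p(\cdot,\gamma^0)$ is Lipschitz. Indeed, $F=\sigma_p^2(\cdot,\gamma^0)$ has a Lipschitz gradient, so
$$0\le F\big(y-\dot F(y)/C\big)\le F(y)-|\dot F(y)|_2^2/(2C),$$
which bounds the gradient of $\sqrt F$.

Since $m$ is Lipschitz near $x_2$, it follows that w.p.a.1, for all $t\le n$ with $I_t=1$,
$$|\hat r_t^2-m(\hat Z_t)-\xi_t|\le C\delta A_t(1+v_t^2).\tag{B.4}$$
Lemma B.2(ii) gives $EI_t\to0$, and hence $E(A_t^2I_t)\to0$. By the Cauchy–Schwarz inequality and the same lemma,
$$E\sum_t\delta A_t(1+v_t^2)I_t\le Cn\delta\,\{E(A_t^2I_t)\}^{1/2}H^{1/2}=o(\sqrt N).$$
This proves (B.3). Finally, (B.4) shows that w.p.a.1, $|e_t|\le C(1+v_t^2)$ whenever $I_t=1$. So (A.3) follows from Lemma B.2(iii) and Markov's inequality. ■

It remains to treat sums that contain no estimates. We use two classical results (Hall and Heyde, 1980, Theorems A.5 and 3.2):

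- If $|Y|,|Y'|\le1$, then $|\operatorname{Cov}(Y,Y')|$ is at most four times the strong mixing coefficient between the σ-fields they generate.
- If $\{Y_{nt},\mathcal F_t\}$ is a martingale difference array with $E\max_tY_{nt}^2\to0$ and $\sum_tY_{nt}^2\xrightarrow{p}s^2$, a constant, then $\sum_tY_{nt}\xrightarrow{d}\mathcal N(0,s^2)$.

**Lemma B.4** *If $\psi$ is bounded, measurable and zero outside $W$, then*
$$N^{-1}\sum_t\psi(u_t)\xrightarrow{p}f_0\int\psi,\qquad N^{-1/2}\sum_t\psi(u_t)\xi_t\xrightarrow{d}\mathcal N\Big(0,V\int\psi^2\Big).$$

**Proof.** Let $G_t=G_n(Z_t,v_t)$ satisfy $|G_t|\le C1\{u_t\in W\}$. Its variance is $O(H)$, and its autocovariance at lag $j\ge1$ is at most $C\min(j^{-\lambda},\pi_n+H^2)$ in absolute value. By A7(iii), $\lambda>2$ and $N\to\infty$,
$$\operatorname{Var}\Big(N^{-1}\sum_tG_t\Big)\le\frac{C\{H+(\pi_n+H^2)^{1-1/\lambda}\}}{nH^2}\to0.\tag{B.5}$$
The change of variable $z=x_2+\mathbf hu$ gives
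$$H^{-1}E\psi(u_t)\to f_0\int\psi,\qquad H^{-1}E\{\psi^2(u_t)\xi_t^2\}\to V\int\psi^2.$$
Taking $G_t=\psi(u_t)$ in (B.5) proves the first claim.

Let $Y_{nt}=N^{-1/2}\psi(u_t)\xi_t$. Apply (B.5) to $G_t=\psi^2(u_t)\xi_t^21\{|v_t|\le R\}$. By A7(i), the omitted part of $\sum_tY_{nt}^2$ has mean at most $CR^{4-2\nu}$. Letting $n\to\infty$ and then $R\to\infty$ gives $\sum_tY_{nt}^2\xrightarrow{p}V\int\psi^2$. Also
$$E\max_t|Y_{nt}|^\nu\le\sum_tE|Y_{nt}|^\nu\le CN^{1-\nu/2}\to0.$$
The martingale central limit theorem gives the second claim. ■

## References

Andrews, D. W. K. (1995), Nonparametric kernel estimation for semiparametric models, *Econometric Theory* 11, 560–596.

Dümbgen, L., S. A. van de Geer, M. C. Veraar, and J. A. Wellner (2010), Nemirovski's inequalities revisited, *American Mathematical Monthly* 117, 138–160.

Fan, J., N. E. Heckman, and M. P. Wand (1995), Local polynomial kernel regression for generalized linear models and quasi-likelihood functions, *Journal of the American Statistical Association* 90, 141–150.

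Fan, J. and Q. Yao (1998), Efficient estimation of conditional variance functions in stochastic regression, *Biometrika* 85, 645–660.

Glad, I. K. (1998), Parametrically guided non-parametric regression, *Scandinavian Journal of Statistics* 25, 649–668.

Glaeser, G. (1963), Racine carrée d'une fonction différentiable, *Annales de l'Institut Fourier* 13, 203–210.

Hall, P. and C. C. Heyde (1980), *Martingale Limit Theory and Its Application*, Academic Press.

Hall, P., R. C. L. Wolff, and Q. Yao (1999), Methods for estimating a conditional distribution function, *Journal of the American Statistical Association* 94, 154–163.

Hjort, N. L. and I. K. Glad (1995), Nonparametric density estimation with a parametric start, *Annals of Statistics* 23, 882–904.

Jain, N. C. and M. B. Marcus (1975), Central limit theorems for C(S)-valued random variables, *Journal of Functional Analysis* 19, 216–231.

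Mammen, E., C. Rothe, and M. Schienle (2012), Nonparametric regression with nonparametrically generated covariates, *Annals of Statistics* 40, 1132–1170.

Masry, E. (1996), Multivariate regression estimation: local polynomial fitting for time series, *Stochastic Processes and Their Applications* 65, 81–101.

Mishra, S., L. Su, and A. Ullah (2010), Semiparametric estimator of time series conditional variance, *Journal of Business and Economic Statistics* 28, 256–274. Manuscript version, July 2008.

Nishiyama, Y. (2017), A stochastic maximal inequality, strict countability, and infinite-dimensional martingales, arXiv:1707.08829.

Pinelis, I. (1994), Optimum bounds for the distributions of martingales in Banach spaces, *Annals of Probability* 22, 1679–1706.

Ranga Rao, R. (1962), Relations between weak and uniform convergence of measures with applications, *Annals of Mathematical Statistics* 33, 659–680.

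van der Vaart, A. W. and J. A. Wellner (2007), Empirical processes indexed by estimated functions, *IMS Lecture Notes–Monograph Series* 55, 234–252.

Ziegelmann, F. A. (2002), Nonparametric estimation of volatility functions: the local exponential estimator, *Econometric Theory* 18, 985–991.
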